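# Optimal Sample Complexity of Learning in the Feature Deception Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** To deceive an attacker, a defender must first learn his preferences. Shi et al. bounded the number of attacks needed to learn a log-linear score function on $m$ features within uniform multiplicative error $\epsilon$. Their bound involves a matrix norm $\alpha$ and the smallest attack probability $\rho$, which can be exponentially small. We improve it in three ways. (1) In their setting, we replace the factor $\alpha^4m^4$ by $\alpha^2m^2$ and show that this is tight. (2) Suppose the defender designs configurations of up to $n\le 2^m$ targets, and the attacker's weights have $L^1$ norm at most $W$. We show that the optimal total number of samples at confidence $1-\delta$ is $\Theta\big(\epsilon^{-2}(m^2+(m+W^2/\ln^2n)\ln\frac1\delta)\big)$. It is attained with $O(m)$ configurations in a constant number of rounds. (3) If the configurations are fixed in advance, the term $m^2$ grows to $m^2W$, up to logarithmic factors.

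## 1 Introduction

An intruder chooses a machine by what it looks like from outside. A defender who controls that appearance can steer him towards a harmless target, provided she knows which features attract him. She can find out by setting up honeypots and recording which ones he attacks. Attacks take time to arrive and reconfiguration is costly, so she wants to use few of both.

Shi et al. [18] formalized this as the *feature deception problem (FDP)*. Their main theorem says that $m$ configurations, each observed on the order of

$$\frac{\alpha^4m^4}{\rho\,\epsilon^2}\log\frac{nm}{\delta}\tag{1}$$

times, suffice to learn the attacker's score function uniformly. Here $\alpha$ is large when the targets look alike, and $\rho$ is the smallest attack probability.

These two quantities conflict. If the targets differ much, an attacker with strong preferences nearly always picks the same one. If they differ little, his choices reveal little. Bound (1) does not say how much of this cost is inherent.

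**Our Contributions.** First, we find the tight form of (1). Second, in our main result, we determine up to a constant factor the sample complexity of a defender who designs her configurations. Neither $\alpha$ nor $\rho$ appears, and the costs of many features and of strong preferences add instead of multiplying. The algorithm also tolerates more data poisoning than was known. Third, we prove that the two costs do multiply for every non-adaptive defender.

The table illustrates the bounds for $W=m$, constant $\delta$, and $n$ polynomial in $m$.

| Method | Total samples, worst case over attackers |
|---|---|
| Bound (1), with the best $m$ configurations | at least order $m^9/\epsilon^2$ |
| Best non-adaptive learner (Theorems 4 and 5) | $\tilde\Theta(m^3)/\epsilon^2$ |
| Best adaptive learner (Theorem 2) | $\Theta(m^2/\epsilon^2)$ |

## 2 The Learning Problem in FDP

*Configurations and attacks.* A configuration $x$ is a list of feature vectors $x_i\in[0,1]^m$, one per target. As in [18], the number of targets may vary between configurations. It is at most $n$, where $n\ge2$. The attacker has an unknown weight vector $w\in\mathbb R^m$ and score function $f_w(y)=e^{w\cdot y}$. A sample is an independent attack, which hits target $i$ with probability
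$$D^x_w(i)=\frac{f_w(x_i)}{\sum_jf_w(x_j)}.$$

*Learners.* A function $\hat f$ is *accurate* if $(1+\epsilon)^{-1}\le f_w/\hat f\le1+\epsilon$ on $[0,1]^m$. A *learner* for a set of weight vectors outputs an accurate $\hat f$ with probability at least $1-\delta$ for each $w$ in the set. It may be randomized. It is *adaptive* if its configurations may depend on earlier attacks, and *non-adaptive* otherwise. We write $d$ for its total number of samples.

*Notation.* Throughout, $0<\epsilon\le1/40$, $0<\delta\le1/10$ and $W\ge2$. We put
$$\lambda=\ln(1/\delta),\qquad V=W/\ln n .$$
We write $|\cdot|_p$ for the $L^p$ norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

*Accuracy and $L^1$ error.* If $|\hat w-w|_1\le\epsilon/2$, then $f_{\hat w}$ is accurate. Conversely, given $\hat f$, pick a vector $\hat w$ with $|\hat w\cdot y-\ln\hat f(y)|\le\epsilon$ on $\{0,1\}^m$, or $\hat w=0$ if none exists. If $\hat f$ is accurate, then $|(\hat w-w)\cdot y|\le2\epsilon$ on $\{0,1\}^m$, so $|\hat w-w|_1\le4\epsilon$. Our lower bounds therefore cover outputs of any functional form.

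*Comparisons.* For $z\in[-1,1]^m$, the *comparison* $z$ is the configuration with two targets $(\mathbf 1+z)/2$ and $(\mathbf 1-z)/2$. The first is attacked with probability $\mu(z\cdot w)$, where $\mu(t)=1/(1+e^{-t})$.

*Information.* Let $F^x(w)=\ln\sum_ie^{w\cdot x_i}$. Its Hessian $\Sigma^x(w)$ is the covariance matrix of $x_Y$ for $Y\sim D_w^x$, so $\operatorname{tr}\Sigma^x(w)\le m/4$. The entropy of $D^x_w$ is
$$H^x(w)=F^x(w)-w\cdot\nabla F^x(w)\in[0,\ln n].\tag{2}$$
We have $D^x_{w'}\le e^{|w'-w|_1}D^x_w$ pointwise. A variance is the least second moment about a point, so
$$\Sigma^x(w')\preceq e^{|w'-w|_1}\,\Sigma^x(w).\tag{3}$$
This is a form of self-concordance [1].

## 3 Learning from Given Feature Configurations

All our lower bounds use the following consequence of the methods of Le Cam and Assouad [20].

**Lemma 1.** *Consider a learner for the ball $\mathcal B=\{w:|w-w_0|_1\le1\}$. Let $x^1,\dots,x^d$ be the configurations of its samples, and let $S_w=\mathbb E_w\sum_t\Sigma^{x^t}(w_0)$. Then*

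(a) $u^TS_{w_0}u\ge c\lambda|u|_1^2/\epsilon^2$ *for every $u$;*

(b) $\sup_{w\in\mathcal B}\operatorname{tr}S_w\ge c\,m^2(m+\lambda)/\epsilon^2$.

*Proof.* Let $P_w$ be the law of the learner's entire run. Take $w,w'\in\mathcal B$ and put $\Delta=w'-w$. For one sample,
$$\mathrm{KL}(D^x_w\|D^x_{w'})=F^x(w')-F^x(w)-\nabla F^x(w)\cdot\Delta.$$
By (3) this is at most $2\Delta^T\Sigma^x(w_0)\Delta$. The chain rule gives $\mathrm{KL}(P_w\|P_{w'})\le2\Delta^TS_w\Delta$.

For (a), scale $u$ so that $|u|_1=9\epsilon$. The event $|\hat w-w_0|_1\le4\epsilon$ has probability at least $1-\delta$ under $w_0$ and at most $\delta$ under $w_0+u$. Hence $2u^TS_{w_0}u\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\lambda/2$.

Averaging (a) over $u\in\{\pm1\}^m$ gives $\operatorname{tr}S_{w_0}\ge cm^2\lambda/\epsilon^2$. For the other term in (b), let $\theta=40\epsilon/m$ and $w_\sigma=w_0+\theta\sigma$ for $\sigma\in\{\pm1\}^m$. Under $w_\sigma$, the expected fraction of coordinates where $\operatorname{sign}(\hat w-w_0)$ differs from $\sigma$ is at most $1/10+\delta\le1/5$. So flipping coordinate $k$ of $\sigma$ changes $P_{w_\sigma}$ by at least $3/5$ in total variation, on average over $\sigma$ and $k$. By Pinsker's inequality, the square of this change is at most $4\theta^2(S_{w_\sigma})_{kk}$. Thus $9/25\le4\theta^2\sup_w\operatorname{tr}S_w/m$, and the supremum is at least $cm^3/\epsilon^2$. ∎

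We now recall the setting of (1). Configurations $x^1,\dots,x^m$ are given. For targets $s\ne t$, the matrix $A^{st}$ has rows $x^i_s-x^i_t$. Among the invertible ones, let $A$ minimize the induced $L^1$ norm of the inverse, and let $\alpha$ be that norm. Let $\rho=\min_{i,t}D^{x^i}_w(t)$.

**Theorem 1.** *With $K=O\big(\alpha^2m(m+\lambda)/(\rho\epsilon^2)\big)$ samples per configuration, the estimator of [18] is accurate with probability $1-\delta$. For all $m$, $n$ and $\alpha\ge1$, there are configurations, with $\rho=\Theta(1/n)$ throughout $\{|w|_1\le1\}$, on which every learner for this ball needs that order of samples.*

*Proof.* The estimator is $\hat w=A^{-1}\hat b$, where $\hat b_i$ is the empirical log-odds of $s$ against $t$ in $x^i$. If $a\le1$ is the largest absolute entry of $A$, then $1=(AA^{-1})_{11}\le a\alpha$. In particular $\alpha\ge1$.

Fix one of the two targets. Let $p_i$ and $\hat p_i$ be its attack probability and empirical frequency in $x^i$. Put $Z_i=K\,\mathrm{kl}(\hat p_i,p_i)$, where kl is the Bernoulli divergence. Chernoff's bound gives $\Pr(Z_i\ge z)\le2e^{-z}$, so $\mathbb Ee^{Z_i/2}\le3$. By independence, $\sum_iZ_i\le C(m+\lambda)$ with probability $1-\delta/2$. Since $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$, our choice of $K$ gives
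$$\sum_i\big(\sqrt{\hat p_i/p_i}-1\big)^2\le\frac{C(m+\lambda)}{\rho K}\le\frac{\epsilon^2}{256\,\alpha^2m}.$$
Each term is below $1/4$, so $|\ln(\hat p_i/p_i)|\le4|\sqrt{\hat p_i/p_i}-1|$. By Cauchy–Schwarz, $\sum_i|\ln(\hat p_i/p_i)|\le\epsilon/(4\alpha)$. Adding the bounds for both targets yields $|\hat b-Aw|_1\le\epsilon/(2\alpha)$, and so $|\hat w-w|_1\le\epsilon/2$.

For tightness, let $x^i$ have one target at $e_i/\alpha$ and $n-1$ targets at $0$. Then $A=I/\alpha$, and $1/(en)\le\rho\le1/n$ on the ball. Also $\operatorname{tr}\Sigma^{x^i}(0)\le1/(n\alpha^2)$. Lemma 1(b) gives $mK/(n\alpha^2)\ge cm^2(m+\lambda)/\epsilon^2$. ∎

No choice of the $m$ configurations makes both $\alpha$ and $1/\rho$ small. If the largest entry of $A$ lies in column $k$, the attacker $w=We_k$ has $\rho\le e^{-aW}$. Hence, for this attacker,
$$\alpha^p/\rho\ge e^{aW}/a^p\ge W^p/p!\qquad(p=1,2,\dots).\tag{4}$$
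Over $\{|w|_1\le W\}$, bound (1) therefore asks for at least order $m^5W^4/\epsilon^2$ samples in total. Even Theorem 1 asks for order $m^3W^2/\epsilon^2$. The next section uses a different learner.

## 4 Designing the Configurations Adaptively

**Theorem 2.** *Let $2\le n\le2^m$. The optimal number of samples of an adaptive learner for $\{|w|_1\le W\}$ is*
$$\Theta\!\left(\frac{m^2+\big(m+W^2/\ln^2n\big)\ln(1/\delta)}{\epsilon^2}\right).$$
*The upper bound uses $O(m)$ configurations in 21 rounds. The lower bound holds for every $n\ge2$, even for learners for the unit $L^1$ ball around any one $w_0$ with $|w_0|_1=W-1$.*

The learner first finds the direction of $w$, by comparing targets that differ widely but are almost equally attractive. It then finds the length of $w$, by setting one attractive target against many unattractive ones.

We need two lemmas. The first gives comparisons that stay informative when a few become one-sided. It is a version of the erasure-robust frames of Fickus and Mixon [7].

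**Lemma 2.** *There are $h_1,\dots,h_M\in\{\pm1\}^m$, with $M=O(m)$ a multiple of $128$, such that for all $u$ and all $I\subseteq[M]$ with $|I|\ge\frac{63}{64}M$,*
$$\frac1M\sum_{i\le M}(h_i\cdot u)^2\le4|u|_2^2,\qquad\frac1M\sum_{i\in I}|h_i\cdot u|\ge\frac{|u|_2}4 .$$

*Proof.* Choose all entries independently and uniformly, with $M/m$ a large constant. The matrix with rows $h_i$ has spectral norm at most $\sqrt M+C\sqrt m$ with probability at least $0.9$ [21, Theorem 4.6.1]. This gives the first inequality.

For a unit vector $u$, we have $\mathbb E(h_i\cdot u)^2=1$ and $\mathbb E(h_i\cdot u)^4\le3$. Hölder's inequality gives $\mathbb E|h_i\cdot u|\ge1/\sqrt3$. By symmetrization and contraction,
$$\mathbb E\sup_{|u|_2\le1}\Big(\mathbb E|h_1\cdot u|-\frac1M\sum_i|h_i\cdot u|\Big)\le\frac2M\,\mathbb E\Big|\sum_ih_i\Big|_2\le2\sqrt{m/M}.$$
So with probability at least $0.9$, we have $\frac1M\sum_i|h_i\cdot u|\ge|u|_2/2$ for all $u$. By Cauchy–Schwarz and the first inequality, indices outside $I$ contribute at most $|u|_2/4$. ∎

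Call $z_1,\dots,z_q$ *balanced* on a subspace $U$ if, with $\kappa=68$,
$$\frac1q\sum_i(z_i\cdot u)^2\le\kappa^2|u|_2^2\quad\text{and}\quad\frac1q\sum_i|z_i\cdot u|\ge\frac{|u|_2}\kappa\qquad\text{for all }u\in U.$$

**Lemma 3.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $z_1,\dots,z_q$ be balanced on a $k$-dimensional space $U$. Let $u\in U$ with $|u|_2\le1$, let $|\beta_i|\le1$, and let $0<\eta\le1$. Let $\bar p_i$ be the average of $K$ Bernoulli$(p_i)$ variables, all independent, where $qK\ge C_1(k+\lambda)/\eta^2$. Suppose the numbers $\hat p_i$ satisfy*
$$|\hat p_i-\bar p_i|+|p_i-\mu(z_i\cdot u+\beta_i)|\le c_1\eta .$$
*Let $\hat u$ minimize $\ell(y)=\sum_i\big[\ln(1+e^{z_i\cdot y+\beta_i})-\hat p_i\,z_i\cdot y\big]$ over the Euclidean unit ball of $U$. Then $|\hat u-u|_2\le\eta$ with probability at least $1-\delta/100$.*

*Proof.* Put $\Delta=\hat u-u$. Optimality gives $\nabla\ell(\hat u)\cdot\Delta\le0$, and hence
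$$\frac1q\sum_i\big[\mu(z_i\cdot\hat u+\beta_i)-\mu(z_i\cdot u+\beta_i)\big]z_i\cdot\Delta\ \le\ \frac1q\sum_i(\bar p_i-p_i)\,z_i\cdot\Delta+c_1\kappa\eta|\Delta|_2.\tag{5}$$

Every term on the left is nonnegative. Call $i$ bad if $|z_i\cdot u|$ or $|z_i\cdot\hat u|$ exceeds $3\kappa^3$. At most a $1/(4\kappa^4)$ fraction of the indices are bad. By Cauchy–Schwarz they contribute at most $|\Delta|_2/(2\kappa)$ to $\frac1q\sum_i|z_i\cdot\Delta|$. The remaining indices thus satisfy $\frac1q\sum(z_i\cdot\Delta)^2\ge|\Delta|_2^2/(4\kappa^2)$. For these, $\mu'\ge\mu'(4\kappa^3)$ between the two arguments in (5). So the left side is at least $c|\Delta|_2^2$.

For a fixed unit vector $y\in U$, Hoeffding's inequality shows that $\frac1q\sum_i(\bar p_i-p_i)z_i\cdot y$ exceeds $t$ with probability at most $e^{-2qKt^2/\kappa^2}$. Take a union bound over a $1/2$-net of the unit sphere with at most $5^k$ points. With probability $1-\delta/100$, the first term on the right of (5) is at most $C\sqrt{(k+\lambda)/(qK)}\,|\Delta|_2$. The claim follows for large $C_1$ and small $c_1$. ∎

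We call an application of Lemma 3 a *fit at accuracy $\eta$*. Unless stated otherwise, $\beta_i=0$ and $\hat p_i=\bar p_i$.

*Proof of Theorem 2.* Let $c_0>0$ be a sufficiently small absolute constant, and set
$$\eta=c_0\min\{\epsilon/\sqrt m,\ W^{-1/8}\}.$$
Each round makes one fit on fresh samples. We verify the hypotheses of each fit assuming the earlier ones succeeded. All 21 then succeed with probability at least $1-\delta$.

**Phase 1: a rough estimate.** Let $B=\max\{1,|w|_2\}$. Let $R_0$ be the least number in $\{1,2,4,\dots\}$ that is at least $W$. In round $j=0,\dots,8$, we have $R_j\ge|w|_2$. Play the comparisons $h_i/R_j$, and fit $u=w/R_j$ with $z_i=h_i$ at accuracy $\eta$. This yields $w^j$ with $|w^j-w|_2\le\eta R_j$.

Let $R_{j+1}$ be the least number in $\{1,2,4,\dots\}$ that is at least $\min\{W,|w^j|_2+\eta R_j\}$. Then $|w|_2\le R_{j+1}\le2B+4\eta R_j$. Since $4\eta\le W^{-1/8}/2$, we get $R_8\le4B+(4\eta)^8\cdot2W\le5B$. So $\tilde w=w^8$ satisfies
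$$|\tilde w-w|_2\le5\eta B.\tag{6}$$

**Phase 2: the direction.** We maintain a unit vector $v$ and a bound $r\ge1$ such that
$$w=av+u,\qquad u\perp v,\qquad|u|_2\le r.$$
Initially $v$ is arbitrary and $r=W$.

In one round, let $I=\{i:|h_i\cdot v|\le16\}$. By Lemma 2, $|I|\ge\frac{63}{64}M$. The vectors
$$z_i=\frac{h_i-(h_i\cdot v)v}{17}\qquad(i\in I)$$
lie in $[-1,1]^m$, and by Lemma 2 they are balanced on $v^\perp$. The comparison $z_i/r$ has log-odds $z_i\cdot(u/r)$. A fit at accuracy $\eta$ therefore yields $\hat u\perp v$ with $|\hat u|_2\le r$ and $|\hat u-u|_2\le\eta r$.

Put $\hat a=v\cdot\tilde w$ and $w'=\hat av+\hat u$. By (6), $|\hat a-a|\le5\eta(|a|+r)$. If $|a|\le r$, then $|w-w'|_2\le11\eta r$. Otherwise $|a/\hat a-1|\le20\eta$, and
$$\big|w-(a/\hat a)w'\big|_2=\big|u-(a/\hat a)\hat u\big|_2\le21\eta r .$$
Replace $v$ by $w'/|w'|_2$, keeping $v$ if $w'=0$. In every case, $w$ is now within distance $21\eta r\le W^{-1/8}r$ of the line $\mathbb Rv$.

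Run nine such rounds, with $r=W,W^{7/8},\dots,1$. At the end,
$$w=av+u,\qquad|u|_1\le\sqrt m\,|u|_2\le21c_0\epsilon\le\epsilon/8.\tag{7}$$

**Phase 3: the length.** Let $y=\operatorname{sign}(v)$, $s=\min\{1,1/V\}$ and $\theta=s\,y\cdot w$. Then $|\theta|\le\ln n\le m$. Suppose we know $\hat\theta\in[-\ln n,\ln n]$ and $R\ge1$ with $|\hat\theta-\theta|\le R$.

Let $n_+$ and $n_-$ be the numbers $1$ and $\lceil e^{|\hat\theta|/R}/2\rceil$, ordered so that $\beta=\hat\theta/R+\ln(n_+/n_-)$ satisfies $|\beta|\le\ln2$. Note that $n_++n_-\le1+\lceil n/2\rceil\le n$. Place $n_\pm$ targets at $(\mathbf 1\pm sy/R)/2$. The first group is attacked with probability
$$\mu\big((\theta-\hat\theta)/R+\beta\big).$$
A fit with $k=q=z_1=1$ at accuracy $\eta'$ uses $O(\lambda/\eta'^2)$ samples and reduces the error to $\eta'R$. We clip the new estimate to $[-\ln n,\ln n]$.

Start from $\hat\theta=0$, and run three rounds with
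$$(R,\eta')=(m,m^{-1/2}),\quad(\sqrt m,m^{-1/2}),\quad(1,s\epsilon/4).$$
Output $\hat w=(\hat\theta/s)\,v/|v|_1$. Since $y\cdot w=a|v|_1+y\cdot u$, (7) gives
$$|\hat w-w|_1\le\big|\hat\theta/s-a|v|_1\big|+|u|_1\le\epsilon/4+2|u|_1\le\epsilon/2 .$$

**Cost.** There are at most $18M+3$ configurations. Phase 3 uses $O((m+V^2)\lambda/\epsilon^2)$ samples. Considering $W\le m^4$ and $W>m^4$ separately shows that $W^{1/4}\le m+W^2/m^7$. So Phases 1 and 2 use
$$O\Big(\frac{m+\lambda}{\eta^2}\Big)=O\Big(\frac{m(m+\lambda)}{\epsilon^2}+\frac{\lambda W^2}{m^6}\Big)\tag{8}$$
samples. Since $W/m\le V$, the upper bound follows.

**Lower bound.** We have $\operatorname{tr}S_w\le dm/4$, so Lemma 1(b) gives $d\ge cm(m+\lambda)/\epsilon^2$. Next, fix any configuration, write $D=D^x_{w_0}$, and draw $Y\sim D$. Then $\Pr(-\ln D(Y)\ge\ln n+z)\le e^{-z}$, so
$$w_0^T\Sigma^x(w_0)w_0=\operatorname{Var}(\ln D(Y))\le C\ln^2n .$$
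Lemma 1(a) with $u=w_0$ and $|w_0|_1=W-1\ge W/2$ gives $d\ge c\lambda V^2/\epsilon^2$. ∎

The defender does not need to know $W$.

**Corollary 1.** *Let $2\le n\le 2^m$. There is an algorithm that, for every $w\in\mathbb R^m$, with probability $1-\delta$ outputs an accurate function after $O\big(\epsilon^{-2}(m^2+(m+|w|_1^2/\ln^2n)\lambda)\big)$ samples.*

*Proof.* In stage $j=0,1,\dots$, play each comparison $e_k/(2m)^j$ exactly $\lceil C(m+\lambda+j)\rceil$ times. Stop once all $m$ frequencies of a stage are within $0.18$ of $1/2$. With probability $1-\delta/2$, every frequency in every stage is within $0.05$ of its mean. Since $\mu(1)>0.73$ and $\mu(1/2)<0.63$, we then stop with
$$|w|_\infty\le(2m)^j\le\max\{1,4m|w|_\infty\}.$$
So $W'=(2m)^{j+1}$ lies between $|w|_1$ and $8m^2\max\{1,|w|_1\}$.

The search costs $O(m(m+\lambda))$ if $j\le3$, and $O(m^2\lambda j^2)=O(\lambda W'^2/m^6)$ otherwise. Now run Phase 1 with $W'$. By (8) and $\ln n\le m$, both costs are within the claimed bound. By (6), $|\tilde w-w|_1\le\frac12\max\{1,|w|_1\}$. Hence $W=2|\tilde w|_1+2$ lies between $|w|_1$ and $3|w|_1+3$. Run the full algorithm with this $W$. The 30 fits fail with total probability below $\delta/2$. ∎

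An attacker who notices the experiment may try to corrupt it. Theorem 2 of [18] allows him to alter a fraction $\epsilon\rho/(4\alpha m)$ of the data. By (4), this is at most $\epsilon/(4mW)$ in the worst case.

**Theorem 3.** *The upper bound of Theorem 2 still holds if, after each round, the attacker alters a fraction $\gamma\le c\,\epsilon/(\sqrt m+V)$ of the attacks recorded for each configuration.*

*Proof.* We have $W^{1/8}\le(mV)^{1/8}\le\sqrt m+V$. So every fit has accuracy parameter at least $c_0\epsilon/(\sqrt m+V)$. The alterations move each frequency by at most $\gamma$, which Lemma 3 allows when $c\le c_0c_1$. ∎

## 5 Designing the Configurations in Advance

We next show that adaptivity is essential to Theorem 2. The following bound allows arbitrarily many distinct configurations.

**Theorem 4.** *For every $n\ge2$, a non-adaptive learner for $\{|w|_1\le W\}$ needs*
$$d\ \ge\ \frac c{\epsilon^2}\left(m(m+\lambda)\Big(1+\frac{V}{\ln^{5/2}(2+V)}\Big)+\frac{W^2\lambda}{\ln n}\right).$$

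The proof uses one random attacker about whom every configuration is uninformative. His weights are a sum of random walks at geometrically spaced scales. Each walk lets us compare the information at two consecutive levels of rationality.

**Lemma 4.** *There is a random vector $w$, with $|w|_1\le W/2$ always, such that every configuration $x$ with at most $n$ targets satisfies*
$$\mathbb E\operatorname{tr}\Sigma^x(w)\le Cm\,\frac{\ln^{5/2}(2+V)}V .$$

*Proof.* Let $J=\lceil\log_2(2+V)\rceil$. For $0\le j<J$, put
$$t_j=\frac{2^j}{\sqrt J},\qquad K_j=\Big\lceil\frac W{2Jt_j}\Big\rceil .$$
Walk $j$ starts at $0$ and takes a number of steps that is uniform in $\{0,\dots,K_j-1\}$. Its steps are independent and uniform in $\{\pm t_je_k:k\le m\}$. Let $w$ be the sum of the endpoints of these $J$ independent walks. Then $|w|_1\le\sum_j(K_j-1)t_j\le W/2$.

Fix $x$. For $0\le j\le J$, define
$$F_j(y)=2^jF^x(2^{-j}y),\qquad T_j=\frac1m\,\mathbb E\operatorname{tr}\nabla^2F_j(w).$$
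We must bound $T_0$, and we know that $T_J\le2^{-J}\le1/V$.

By (2), the derivative of $\tau F^x(y/\tau)$ in $\tau$ is $H^x(y/\tau)\in[0,\ln n]$. So for $j<J$, the function $G=F_j-F_{j+1}$ takes values in an interval of length $2^j\ln n$. Let $g(l)$ be the expectation of $G(w)$ when walk $j$ is made to take exactly $l$ steps. If $\xi$ is one further step of that walk, then
$$\mathbb E\big[G(w+\xi)-G(w)\big]=\frac1{K_j}\sum_{l=0}^{K_j-1}\big(g(l+1)-g(l)\big)\le\frac{2^j\ln n}{K_j}.\tag{9}$$

We now expand the left side. Fix $i\in\{j,j+1\}$ and a coordinate $k$, and let $\phi(s)=F_i(w+se_k)$. Let $X\in[0,1]$ be feature $k$ of the target attacked under the weights $2^{-i}(w+se_k)$. Then
$$\phi''(s)=2^{-i}\operatorname{Var}X,\qquad\phi^{(4)}(s)=8^{-i}\big(\mathbb E(X-\mathbb EX)^4-3(\operatorname{Var}X)^2\big).$$
Both terms in the last bracket lie in $[0,\operatorname{Var}X]$. Together with (3), this gives $|\phi^{(4)}(s)|\le4^{-i}\phi''(s)\le e\,4^{-i}\phi''(0)$ for $|s|\le t_j$. By Taylor's theorem,
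$$\Big|\frac{\phi(t_j)+\phi(-t_j)}2-\phi(0)-\frac{t_j^2}2\phi''(0)\Big|\le\frac{e\,t_j^4}{24\cdot4^i}\,\phi''(0)\le\frac1{4J}\cdot\frac{t_j^2}2\phi''(0).$$
Average over $k$ and $w$, and substitute into (9):
$$\Big(1-\frac1{4J}\Big)T_j-\Big(1+\frac1{4J}\Big)T_{j+1}\le\frac{2^{j+1}\ln n}{K_jt_j^2}\le\frac{4J^{3/2}}V .$$
Hence $T_j\le(1+1/J)(T_{j+1}+4J^{3/2}/V)$. Iterating gives $T_0\le e(1+4J^{5/2})/V$. ∎

*Proof of Theorem 4.* For a non-adaptive learner, the law of the configurations does not depend on the attacker. So Lemma 1(b) gives
$$\mathbb E\sum_t\operatorname{tr}\Sigma^{x^t}(w_0)\ge cm^2(m+\lambda)/\epsilon^2\qquad\text{whenever }|w_0|_1\le W/2 .$$
Average this over the random vector of Lemma 4. Together with the bound $\operatorname{tr}\Sigma^x\le m/4$, this proves the first term.

For the second term, we adapt an entropy argument from thermometry [16]. By (2), $\frac{d}{ds}H^x(se_1)=-s\,\Sigma^x_{11}(se_1)$. So every configuration satisfies
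$$\int_0^{W/2}s\,\Sigma^x_{11}(se_1)\,ds\le\ln n .$$
Lemma 1(a) gives $\mathbb E\sum_t\Sigma_{11}^{x^t}(se_1)\ge c\lambda/\epsilon^2$ for each $s\in[0,W/2]$. Multiplying by $s$ and integrating yields $d\ln n\ge c\lambda W^2/\epsilon^2$. ∎

The lower bound is close to the truth. The algorithm behind the next theorem is in Appendix A.

**Theorem 5.** *For $2\le n\le2^m$, there is a non-adaptive learner for $\{|w|_1\le W\}$ that uses $O\big(\epsilon^{-2}\lambda\,(m^2W+W^2/\ln n)\big)$ samples.*

For constant $\delta$, Theorems 4 and 5 match up to a constant factor when $V\ge m^2$. Otherwise they match up to a factor $O(\ln n\cdot\ln^{5/2}(2m))$.

## 6 Related Work

*Learning in security games.* Haghtalab et al. [9] learn a quantal response attacker from three defender strategies, and Sinha et al. [19] give PAC guarantees. Shi et al. [18] extend uniform learning to many features, and we use their model and error criterion. Theorem 1 is a sharper analysis of their estimator by standard tools. To our knowledge, Theorems 2 and 4 are the first to identify how the number of features and the strength of the preferences jointly govern the sample complexity over all designs.

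*Estimation in logit models.* Zhu et al. [22] obtain the parametric rate for pairwise comparisons, with constants exponential in the range of utilities. For bounded $W$, this already gives the upper bound $O(m(m+\lambda)/\epsilon^2)$. Jun et al. [12] and Li and Xu [14] give bounds in terms of the Fisher information of a fixed design.

For Gaussian covariates and $R=|w|_2\ge1$, Chen and Mazumdar [4], building on Chardon et al. [3], show that the minimax Euclidean error is of order $\sqrt{Rm/d}+\sqrt{R^3/d}$ once $d\gtrsim Rm$. They also treat direction and length separately. Converted to $L^1$, their first term alone costs $m^2R/\epsilon^2$ samples. Theorem 2 removes this product of dimension and norm. Theorem 4 shows that, up to logarithms, no non-adaptive design can remove it.

*Adaptive design.* Comparing nearly tied alternatives is a familiar idea in choice experiments [10] and active learning [2]. Ge et al. [8] learn normalized linear utilities from synthesized comparisons with polynomially many queries. Mason et al. [15] and Lee and Oh [13] design logit experiments for regret minimization and assortment identification over given item sets. Adaptivity gaps are known for logit models without features [5] and for a query model of linear regression [17].

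*Thermometry.* Estimating the length of $w$ along a known direction amounts to estimating a temperature. Correa et al. [6] show that the best probe has one ground state and many degenerate excited states, which is the configuration of Phase 3. Mehboudi et al. [16] establish the contrast between $\ln^2n$ with adaptivity and $\ln n$ without it. That one-dimensional phenomenon is theirs. Here the direction is also unknown, and the term $m^2V$ in Theorem 4 requires the multiscale argument of Lemma 4.

## 7 Discussion

We close with the scope and limits of these results.

First, all our learners meet the uniform guarantee of [18], so the planning results of that paper apply to their output.

Second, Sections 4 and 5 let the defender set features anywhere in $[0,1]$. Some such freedom is necessary. With a single binary feature and $w_0>0$, every configuration has $\Sigma^x(w_0)\le ne^{-w_0}$, so Lemma 1(a) forces $d\ge c\,e^W\lambda/(n\epsilon^2)$. The upper bound of Theorem 1 applies to features of either kind.

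Third, the upper bounds of Sections 4 and 5 assume $n\le2^m$. We have not optimized their constants or tested the algorithms empirically.

Finally, two questions remain open. One is the logarithmic gap between Theorems 4 and 5. The other is whether the poisoning tolerance of Theorem 3 is optimal.

## A Deferred Algorithm: Proof of Theorem 5

We keep $\eta$ from the proof of Theorem 2. For each round of Phases 1 and 2, we collect a separate batch on a fixed list of comparisons. The estimator selects from each batch using only earlier batches, so Lemma 3 still applies. Phase 3 is replaced.

**Phase 1.** Each of the nine batches contains the comparisons $h_i/R$ for all $R\in\{1,2,4,\dots,R_0\}$. This multiplies the cost by $O(\log W)$, and (6) holds as before.

**Phase 2.** Let $Q=\lceil C_2W\rceil$ for a large constant $C_2$. The batch for radius $r$ contains the comparisons
$$\frac{h_i-th_j}{2r}\qquad\big(i,j\in[M],\ \ t\in\tfrac1Q\mathbb Z\cap[-1,1]\big).$$
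Each is played $\lceil C(m+\lambda)/(\eta M)^2\rceil$ times.

Given the current $v$, sort the indices by decreasing $|h_j\cdot v|$. Discard the first $M/128$, let $I'$ be the next $M/128$, and let $I$ be the rest. By Lemma 2, $1/4\le|h_j\cdot v|\le23$ for $j\in I'$. For $(i,j)\in I\times I'$, put
$$t^*_{ij}=\frac{h_i\cdot v}{h_j\cdot v}\in[-1,1].$$
Let $t_{ij}$ be the nearest grid point, and let $z_{ij}=(h_i-t_{ij}h_j)/2$.

We check that these vectors are balanced on $v^\perp$. Let $y\perp v$ be a unit vector. The averages of $(h_i\cdot y)^2$ over $I$ and over $I'$ are at most $5$ and $512$. So the average of $(z_{ij}\cdot y)^2$ is at most $259\le\kappa^2$. Moreover,
$$(h_i-t^*_{ij}h_j)\cdot y=h_i\cdot\Big(y-\frac{h_j\cdot y}{h_j\cdot v}\,v\Big),$$
and the vector in parentheses has norm at least $1$. For each $j$, Lemma 2 shows that the average absolute value over $i\in I$ is at least $1/4$. Rounding $t^*_{ij}$ changes the overall average by at most $23/(2Q)\le1/8$. So the average of $|z_{ij}\cdot y|$ is at least $1/16\ge1/\kappa$.

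Next, $|z_{ij}\cdot v|\le6/Q$. By (6), $|\hat a-a|\le5\eta W$ and $|\hat a|\le2W$. The known offsets $\beta_{ij}=\hat a\,(z_{ij}\cdot v)/r$ therefore satisfy $|\beta_{ij}|\le1$. The true log-odds of the comparison $z_{ij}/r$ differ from $z_{ij}\cdot(u/r)+\beta_{ij}$ by at most $30\eta/C_2\le c_1\eta$. Thus Lemma 3 yields $\hat u$ as before, and we reach (7).

We have $(m+\lambda)/\eta^2\ge m^2$ and $W^{1/4}\le m+W/m^3$. So the two phases cost
$$O\big(W(m+\lambda)/\eta^2\big)=O\big(\lambda(m^2W/\epsilon^2+W^2/m^2)\big),$$
which is within the claimed bound.

**Phase 3.** We measure the $L^1$ length by Cauchy projections, as in sketching [11]. Put
$$L=\min\{\lfloor\log_2n\rfloor,\lceil W/m\rceil\},\qquad W'=\max\{W,10mL\}.$$
Let $\zeta$ be a vector of $m$ independent standard Cauchy variables, replaced by $0$ if some coordinate exceeds $10m$ in absolute value. For each of $d'$ samples, draw independent copies $\zeta^1,\dots,\zeta^L$ and present the $2^L$ targets
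$$x_\sigma=\frac12\Big(\mathbf 1+\frac1{W'}\sum_{l\le L}\sigma_l\zeta^l\Big)\in[0,1]^m,\qquad\sigma\in\{\pm1\}^L .$$
The attack distribution factorizes over $l$, and $\sigma_l=1$ has probability $\mu(\zeta^l\cdot w/W')$. We thus obtain $d'L$ independent pairs $(\zeta,\sigma)$ with $\sigma\in\{\pm1\}$, all independent of $v$.

Rewrite (7) as $w=b\bar v+u$ with $\bar v=v/|v|_1$. Then $|b|\le2W'$. Put $X=\zeta\cdot\bar v$ and
$$g(b')=\mathbb E\big[\operatorname{sign}(X)\,\mu(b'X/W')\big].$$
Before the replacement by $0$, $X$ is standard Cauchy, so $|X|\in[\frac12,2]$ with probability above $0.4$. The replacement has probability below $0.07$. Hence $g'\ge c/W'$ on $[-2W',2W']$.

Let $\hat g$ be the empirical mean of $\operatorname{sign}(X)\mathbf 1\{\sigma=1\}$. The coordinates of $\zeta$ are uncorrelated by symmetry, and their second moments are at most $20m/\pi$. Therefore
$$|\mathbb E\hat g-g(b)|\le\frac{\mathbb E|\zeta\cdot u|}{4W'}\le\frac{\sqrt m\,|u|_2}{W'} .$$
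Choose $\hat b\in[-2W',2W']$ to minimize $|g(\hat b)-\hat g|$, so that $|g(\hat b)-g(b)|\le2|\hat g-g(b)|$. Output $\hat w=\hat b\bar v$. By Hoeffding's inequality, with probability $1-\delta/100$,
$$|\hat w-w|_1\le|\hat b-b|+|u|_1\le C\Big(W'\sqrt{\frac\lambda{d'L}}+\sqrt m\,|u|_2\Big).$$
The constant $C$ does not depend on $c_0$. By (7), the error is at most $\epsilon/2$ when $c_0$ is small and $d'=O(\lambda W'^2/(L\epsilon^2))$. Finally, $W'^2/L=O(W^2/\ln n+mW+m^2)$, which is within the claimed bound. ∎
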